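# Equations and Exact Thresholds in Disintegration Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disintegration Temporal Logic (DTL), due to Carelli and Finkbeiner, specifies probabilistic hyperproperties through probabilities conditioned on finite or infinite traces. Their two decidable fragments either condition only on finite prefixes or compare conditional probabilities only with 0 and 1. We give algorithms for the numerical values of probabilities conditioned on infinite traces, over arbitrary finite Markov chains with rational probabilities.

The *equational fragment* allows polynomial equations between conditional probabilities of qualitative formulas, nested under conjunction, disjunction, next, globally and almost-sure conditional operators. Its model-checking problem is decidable, and takes polynomial time for each fixed formula whose qualitative parts are in LTL. The *threshold fragment* also allows inequalities, outside the right argument of until. The probability of its formulas is computable to any precision. Thresholds on probabilities of qualitative formulas are treated exactly, even when they are attained with positive probability. Any other threshold must be attained with probability zero. Finally, we show that each other placement of a comparison in the first fragment makes model checking undecidable, and that neither restriction on the second can be dropped.

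## 1 Introduction

Many hyperproperties [8] of probabilistic systems describe what an observer can infer from part of an execution. Probabilistic non-interference [13] is the standard example. To express such properties, Carelli and Finkbeiner [6] introduced *Disintegration Temporal Logic* (DTL), whose distinctive feature is conditioning on an entire infinite trace. Their motivating formula is

$$\mathbb P\bigl(\mathbb P(\phi_{bad}\mid AP_{env})>0.4\bigr)>0.1. \tag{1}$$

It says that more than a tenth of the environment's executions push the risk of failure above 0.4. Equations between such probabilities are just as natural. The formula

$$\mathbb P\bigl(\mathsf G\,(\mathbb P(\mathit{fault}\mid B_1)=\mathbb P(\mathit{fault}\mid B_2))\bigr)=1 \tag{2}$$

says that two observers with different complete logs agree about the chance of a fault at every step.

Model checking full DTL is undecidable, and [6] gives algorithms for two fragments. The linear fragment has equations but no conditioning on infinite traces. The qualitative fragment has such conditioning, but compares the result only with 0 and 1, and its algorithm needs a precisely labeled, cascade-compatible chain. Neither fragment contains (1) or (2).

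The difficulty is that a probability conditioned on an infinite trace is a limit. An equation can hold in the limit and fail after every finite prefix. The same problem affects (1): no approximation of the inner probability can confirm that it equals 0.4, and this may happen on a set of traces of positive measure.

We overcome this with a *zero test*. We show that a polynomial identity between such limits holds almost surely exactly when certain linear programs are feasible. The test also applies to trees of alternative executions, each resampled given an infinite observation of its parent. Such trees describe nested conditioning. We obtain two algorithms, both for all finite Markov chains with rational probabilities.

The *equational fragment* contains (2) and both fragments of [6], with rational constants. We prove that its model-checking problem is decidable (Theorem 8). For a fixed formula whose qualitative parts are in LTL, the algorithm runs in polynomial time.

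The *threshold fragment* allows inequalities outside the right argument of until. We prove that the probability of its formulas is computable to any precision (Theorem 13). Thresholds on probabilities of qualitative formulas need no tolerance and no isolation assumption. Other thresholds must be attained with probability zero. In particular, for $\phi_{bad}$ in LTL, the outer probability in (1) is computable on every chain, and (1) can be decided unless that probability is exactly 0.1.

These restrictions cannot simply be removed. For each placement of a comparison that the equational fragment forbids, and for each restriction in the threshold theorem, we give a fixed formula with an undecidable model-checking problem (Theorem 16).

The sections are arranged as follows:

- Section 2 fixes notation and recalls DTL.
- Section 3 defines the fragments, gives examples and discusses related work.
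- Section 4 describes disintegration in a finite Markov chain.
- Section 5 proves the zero test.
- Sections 6 and 7 treat the equational and threshold fragments.
- Section 8 proves the undecidability results, and Section 9 concludes.

## 2 Preliminaries

### 2.1 Modeling the system

A Markov chain $M=(S,AP,l,P,\iota)$ has a finite state set $S$, a labeling $l:S\to2^{AP}$, a rational stochastic matrix $P$ and a rational initial distribution $\iota$. The labeling need not be injective.

For a path $\pi\in S^\omega$, we write $\pi(i)$ for its state at position $i\ge0$, $\pi[m]$ for its prefix of length $m$, and $\sigma^m\pi$ for the remaining suffix. The path measure is $\nu$, and $wt(q)=\nu(\mathsf{Cyl}(q))$ is the probability of a finite path $q$. The path measure from a state $s$ is $\nu_s$, and $\bar\nu=\sum_s\nu_s$. For a measure $\rho$ on paths, $q\cdot\rho$ is its image under prepending $q$.

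"Almost every" (a.e.) refers to $\nu$ unless another measure is named. We use regular conditional distributions, martingale convergence and Lévy's zero–one law as in [14].

### 2.2 Automata

A *marked word* is a word with a fixed number of distinguished positions, encoded in its letters. We use the effective equivalence of monadic second-order logic (MSO) with finite automata on finite words, and with deterministic Rabin automata on infinite words [19]. The probability that a Markov chain is accepted by a deterministic Rabin automaton is rational and computable in polynomial time [3].

A *rational series* is a function $w\mapsto\xi N_w\Gamma$ from words to row vectors. Here $N_w=N_{w(0)}\cdots N_{w(|w|-1)}$, and $\xi$, the $N_a$ and $\Gamma$ have rational entries. Indicators of regular languages are rational series. Rational series are effectively closed under linear combinations, tensor products, and summation over one track of a product alphabet [4].

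If the $N_a$ have dimension $\Delta$, then for every row vector $x$ the space $\operatorname{span}\{xN_w\}$ is spanned by words of length less than $\Delta$. A basis is computable in polynomial time [21].

### 2.3 DTL

A *cut* is a function $C:AP\to\mathbb N\cup\{\omega\}$. Let $C^\infty=\{a\mid C(a)=\omega\}$. Let $\mathcal F_C$ be the $\sigma$-algebra generated by the events $a\in l(\pi(i))$ with $i<C(a)$.

At a cut $C$ and a timestamp $n$, a formula $\phi$ defines an event $[\![\phi]\!]_{C,n}$ and a term defines a random variable, both up to null sets. Propositions, Boolean operators, next $\mathsf X$ and until $\mathsf U$ have their LTL meaning and keep the cut. The operators $\mathsf F$, $\mathsf G$ and release $\mathsf R$ are the usual abbreviations. The probabilistic operator is interpreted by

$$[\![\mathbb P(\phi\mid[A],B)]\!]_{C,n}=\nu\bigl([\![\phi]\!]_{C',n}\bigm|\mathcal F_{C'}\bigr).$$

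Here $C'(a)=\omega$ for $a\in B$, $C'(a)=\max(C(a),n)$ for $a\in A\setminus B$, and $C'(a)=C(a)$ otherwise. We omit $A$ or $B$ when it is empty. Evaluation starts at the zero cut and timestamp 0.

This is the semantics of [6], read on paths instead of traces. We take all constants to be rational. Our algorithms also allow products of terms. Our lower bounds use only the linear terms of [6].

## 3 Two Fragments of DTL

### 3.1 Syntax

*Qualitative formulas* $\gamma$, *basic terms* $\psi$ and *existential formulas* $\eta$ are given by

$$
\begin{aligned}
\gamma&::=a\mid\neg\gamma\mid\gamma\wedge\gamma\mid\mathsf X\gamma\mid\gamma\,\mathsf U\,\gamma\mid\mathbb P(\gamma\mid[A],B)>0,\\
\psi&::=r\mid\psi+\psi\mid\psi\cdot\psi\mid\mathbb P(\gamma\mid[A],B),\\
\eta&::=\gamma\mid\psi\neq0\mid\eta\wedge\eta\mid\eta\vee\eta\mid\mathsf X\eta\mid\gamma\,\mathsf U\,\eta\mid\mathbb P(\eta\mid[A],B)>0.
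\end{aligned}
$$

The **equational fragment** consists of the Boolean combinations of formulas $\mathbb P(\eta)>0$ and of polynomial inequalities between unconditioned terms $\mathbb P(\gamma)$.

Specifications usually take the dual form $\mathbb P(\theta)=1$ with $\theta=\neg\eta$. These $\theta$ are built from qualitative formulas and equations $\psi=0$ by $\wedge$, $\vee$, $\mathsf X$, $\gamma\,\mathsf R\,\theta$ (hence $\mathsf G$), and $\mathbb P(\theta\mid[A],B)=1$.

The **threshold fragment** consists of the formulas $\phi$ given by

$$
\begin{aligned}
\phi&::=\eta\mid\chi>0\mid\neg\phi\mid\phi\wedge\phi\mid\mathsf X\phi\mid\phi\,\mathsf U\,\eta,\\
\chi&::=r\mid\chi+\chi\mid\chi\cdot\chi\mid\mathbb P(\phi\mid[A],B).
\end{aligned}
$$

A comparison derived by the rule $\chi>0$ is *basic* if $\chi$ is a basic term, and *nested* otherwise. It is *tie-free* in $M$ if $\nu([\![\chi]\!]_{C,n}=0)=0$ for every pair $(C,n)$ at which the semantics evaluates it. In a comparison $\chi'>r$, only countably many real values of $r$ give ties.

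### 3.2 Expressing properties

**Auditing logs.** Let $\theta_i$ be the equation $\mathbb P(\mathit{secret}\mid B_i)=\mathbb P(\mathit{secret})$. The formula

$$\mathbb P\Bigl(\mathsf G\bigl(\mathbb P(\theta_1\mid[A])=1\ \vee\ \mathbb P(\theta_2\mid[A])=1\bigr)\Bigr)=1$$

is in the equational fragment. It says that an auditor who sees the history of $A$ can always name one of two complete logs that would add nothing to the auditor's knowledge of the current secret.

**Measuring violations.** When non-interference fails, one may ask for the probability that its defining equation holds throughout a run. This is the probability of a formula $\mathsf G(\psi=0)$, which is in the threshold fragment.

**Bounded disclosure.** The formula $(\mathbb P(\mathit{secret}\mid B)\le0.9)\ \mathsf U\ \mathit{release}$ bounds what the complete log reveals about each secret before a release. It is in the threshold fragment and has no nested comparison.

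### 3.3 Related work

The closest algorithms concern two labeled Markov chains under one observation map. Chen and Kiefer [7] approximate their total variation distance and decide mutual singularity by linear programming. Singularity is the case of our zero test with one path and a nonnegative linear form. Darwin and Kiefer [10] compute the probability that a likelihood ratio tends to zero. Lemma 10 uses their subset construction. Kiefer [15] proves that comparing the distance with a threshold is undecidable, and van der Meyden and Patra [16] prove undecidability for probabilistic epistemic logics with perfect recall.

Disintegration is not computable for general computable distributions [2]. Exact ties also arise for discounted sums, where Bertrand et al. [5] compute the probability that a Markov chain hits a given target.

Several of our tools are classical. Lemma 2 adapts Furstenberg's martingale method for random matrix products [11]. The measures of Section 5 are variants of relatively independent joinings [12]. Lemma 9 is a form of the construction of Courcoubetis and Yannakakis [9]. The two-sided approximation in Section 7 resembles the one for decisive Markov chains [1].

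## 4 Effective Disintegration

### 4.1 Likelihood vectors

Fix $B\subseteq AP$. We omit the superscript $B$ when it is clear. Let $l_B(\pi)$ be the sequence of the sets $l(\pi(i))\cap B$. Let $\lambda^B$ be the image of $\bar\nu$ under $l_B$, which has total mass $|S|$.

Disintegrating $\bar\nu$ over $l_B$ and splitting by the first state gives subprobability kernels $Q^B_s$ with

$$\nu_s\bigl(E\cap l_B^{-1}(Y)\bigr)=\int_YQ^B_s(y,E)\,\lambda^B(dy). \tag{3}$$

The *likelihood vector* $\beta^B(y)$ is the column vector of the total masses $Q^B_s(y,S^\omega)$. It is a probability vector. We write $Q^B_s(\pi,\cdot)$ and $\beta^B(\pi)$ for the values at $y=l_B(\pi)$.

For a letter $y\subseteq B$, let $P^B_y(s,t)=P(s,t)$ if $l(s)\cap B=y$, and $0$ otherwise. We extend this notation to words by multiplication, and to finite paths through their observations. The probability of observing a finite word $y$ from $s$ is $(P_y\mathbf 1)(s)$.

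Two finite paths $q,q'$ of equal length are *$C$-compatible* if $l(q(i))$ and $l(q'(i))$ agree on $\{a\mid i<C(a)\}$ for every $i$.

**Lemma 1.** *Let $C^\infty=B$, and let $m\ge1$ be at least every finite value of $C$. For a.e. $\pi$, the conditional distribution of the path given $\mathcal F_C$ is*

$$K_C(\pi,\cdot)=\frac1Z\sum_{q,t}wt(qt)\;q\cdot Q_t(\sigma^m\pi,\cdot),\qquad Z=\sum_{q,t}wt(qt)\,\beta(\sigma^m\pi)_t>0.$$

*Here $t$ ranges over $S$, and $q$ over the paths that are $C$-compatible with $\pi[m]$.*

**Proof.** The $\sigma$-algebra $\mathcal F_C$ is generated by the compatibility class $a$ of $\pi[m]$ and by $y=l_B(\sigma^m\pi)$. By the Markov property and (3),

$$\nu\bigl(\pi[m]=q,\ \sigma^m\pi\in E,\ y\in Y\bigr)=\sum_twt(qt)\int_YQ_t(y,E)\,\lambda(dy).$$

Take $E=S^\omega$ and sum over $q\in a$. This shows that $(a,y)$ has density $Z$ with respect to counting measure times $\lambda$. Hence $Z>0$ a.e., and dividing by $Z$ gives the claim. ∎

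Apply the lemma with the uniform initial distribution, $m=1$, and the cut that is $\omega$ on $B$ and 0 elsewhere. For $\bar\nu$-a.e. $\pi$, we obtain a number $z(\pi)>0$ such that

$$Q_s(\pi,\cdot)=\frac1{z(\pi)}\sum_tP_{\pi(0)}(s,t)\;s\cdot Q_t(\sigma\pi,\cdot),\qquad\beta(\pi)=\frac{P_{\pi(0)}\,\beta(\sigma\pi)}{z(\pi)}. \tag{4}$$

### 4.2 Convergence

Let $V^B$ be the span of the vectors $P_y\mathbf 1$ over all finite words $y$. Let $V_k$ be the span over words of length $k$. Summing over the last letter gives $V_k\subseteq V_{k+1}$, and $V_{k+1}$ is spanned by the images of $V_k$ under the one-letter matrices. The sequence therefore stops growing at its first repetition, so $V^B=V_{|S|}$.

For $\bar\nu$-a.e. $\pi$, define

$$G_m=\frac{P_{\pi[m]}}{\mathbf 1^\top P_{\pi[m]}\mathbf 1},\qquad\alpha_m=\mathbf 1^\top G_m.$$

Then $\alpha_m$ is a probability row vector. The next lemma says that $G_m$ is asymptotically of rank one on $V$.

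**Lemma 2.**

1. *For $\bar\nu$-a.e. $\pi$, we have $\beta(\pi)\in V$ and $\beta(\pi)_{\pi(0)}>0$.*
2. *For every $v\in V$, we have $G_mv-(\alpha_mv)\beta\to0$ in $\bar\nu$-measure.*
3. *For all $m$ and $\varepsilon>0$, we have $\bar\nu\bigl(\alpha_m(\pi(m))\le\varepsilon\bigr)\le|S|^2\varepsilon$.*

**Proof.** The vector $\beta_m=G_m\mathbf 1$ lies in $V$. It is the $\lambda$-average of $\beta$ given the first $m$ observations, so $\beta_m\to\beta$ a.e. and in $L^1(\lambda)$. Hence $\beta\in V$. By (3), $\nu_s(\beta_s=0)=\int_{\beta_s=0}\beta_s\,d\lambda=0$. This proves item 1.

For item 2, it suffices to take $v=P_u\mathbf 1$. Write $\lambda(y)$ for the measure of the cylinder of a word $y$ of length $m$. On that cylinder,

$$\lambda(y)\bigl(G_mv-(\alpha_mv)\beta_m\bigr)=\lambda(yu)\bigl(\beta_{m+|u|}(yu)-\beta_m(y)\bigr).$$

Summing over $y$ bounds $\int\|G_mv-(\alpha_mv)\beta_m\|\,d\lambda$ by $\int\|\beta_{m+|u|}-\beta_m\|\,d\lambda$, which tends to 0. Since $\alpha_mv$ is bounded, we may replace $\beta_m$ by $\beta$.

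For item 3, the $\bar\nu$-measure of observing $y$ and then being in state $t$ is $\lambda(y)\alpha_m(t)$. Sum this over the pairs $(y,t)$ with $\alpha_m(t)\le\varepsilon$. ∎

The whole remaining variation of a conditional expectation is controlled by the next $|S|$ observations.

**Lemma 3.** *Let $g$ depend only on $\pi[m]$, where $m\ge1$ is at least every finite value of $C$. Put $X=\mathbb E[g\mid\mathcal F_C]$ and $X_k=\mathbb E[g\mid\mathcal F_{\min(C,k)}]$. Then*

$$\mathbb E|X-X_m|\le c\;\mathbb E|X_{m+|S|}-X_m|$$

*for a constant $c$ computable from $M$ and $C^\infty$.*

**Proof.** For a compatibility class $a$, define the row vector $\delta_a(t)=\sum_{q\in a}wt(qt)(g(q)-X_m(a))$. Lemma 1 and ordinary conditioning give

$$\mathbb E|X-X_m|=\sum_a\int|\delta_a\beta|\,d\lambda,\qquad\mathbb E|X_{m+|S|}-X_m|=\sum_a\sum_{|y|=|S|}|\delta_aP_y\mathbf 1|.$$

Choose a basis of $V$ among the vectors $P_y\mathbf 1$ with $|y|=|S|$. Let $c'$ bound the absolute values of the entries of a rational left inverse of the basis matrix. Since $\beta\in V$ is a probability vector, its coefficients in this basis have absolute value at most $c'$. Thus $|\delta_a\beta|\le c'\sum_y|\delta_aP_y\mathbf 1|$, and we take $c=|S|c'$. ∎

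## 5 The Zero Test

### 5.1 Trees of paths

A *shape* consists of:

- a tree on the nodes $0,\dots,k$, in which every $j\ge1$ has a parent $j^-<j$ and a set $B_j\subseteq AP$;
- a list of *factors* $(j_1,D_1),\dots,(j_d,D_d)$, where $j_i$ is a node and $D_i\subseteq AP$. Repetitions are allowed.

For $\mathbf s\in S^{k+1}$, define a subprobability kernel and a measure on tuples of paths by

$$J_{\mathbf s}(\pi_0;d\pi_1,\dots,d\pi_k)=\prod_{j=1}^kQ^{B_j}_{s_j}(\pi_{j^-},d\pi_j),\qquad\rho_{\mathbf s}=\nu_{s_0}\otimes J_{\mathbf s}.$$

Informally, $\pi_j$ is an alternative path from $s_j$ with the same infinite $B_j$-observation as its parent.

We call $\mathbf s$ *live* if $\rho_{\mathbf s}\neq0$. We write $\mathbf s\to\mathbf t$ if both tuples are live and $P(s_j,t_j)>0$ for all $j$. Finally, put

$$b(\pi_0,\dots,\pi_k)=\bigotimes_{i=1}^d\beta^{D_i}(\pi_{j_i}),\qquad\mathbf P_{\mathbf s}=\bigotimes_{i=1}^dP^{D_i}_{s_{j_i}},\qquad\mathbf V=\bigotimes_{i=1}^dV^{D_i}.$$

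**Lemma 4.** *The $j$-th marginal of $\rho_{\mathbf s}$ is at most $\nu_{s_j}$. If $\mathbf s$ is live, then $\rho_{\mathbf s}$ has the same null sets as $\sum_{\mathbf s\to\mathbf t}\mathbf s\cdot\rho_{\mathbf t}$, and $b(\boldsymbol\pi)$ is a positive multiple of $\mathbf P_{\mathbf s}\,b(\sigma\boldsymbol\pi)$ for $\rho_{\mathbf s}$-a.e. $\boldsymbol\pi$.*

**Proof.** Add the nodes in order. Adding a node cannot increase an existing marginal. The marginal of the parent is at most $\bar\nu$, and $\int Q_{s_j}(\pi,\cdot)\,d\bar\nu=\nu_{s_j}$ by (3). This proves the first claim. In particular, we may use (4) at every node.

Now substitute $\nu_{s_0}=\sum_tP(s_0,t)\,s_0\cdot\nu_t$ at the root, and the first identity of (4) at each edge. This expresses $\rho_{\mathbf s}$ as a sum of the measures $\mathbf s\cdot\rho_{\mathbf t}$, with densities

$$\prod_{j\ge0}P(s_j,t_j)\ \prod_{j\ge1}\frac{[\,l(s_j)\cap B_j=l(s_{j^-})\cap B_j\,]}{z^{B_j}(\pi_{j^-})}.$$

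The indicators equal 1 because $\mathbf s$ is live. This proves the second claim. The third follows from the second identity of (4). ∎

### 5.2 Algorithm

Fix a live tuple $\mathbf s$ and a row vector $f$ indexed by $S^d$. For each live $\mathbf t$, let

$$F_{\mathbf t}=\operatorname{span}\{f\,\mathbf P_{\mathbf s_0}\cdots\mathbf P_{\mathbf s_{m-1}}\mid m\ge0,\ \mathbf s=\mathbf s_0\to\dots\to\mathbf s_m=\mathbf t\}.$$

**Theorem 5.** *The identity $fb=0$ holds $\rho_{\mathbf s}$-a.e. if and only if, for every live $\mathbf t$, there is a vector $v_{\mathbf t}$ with*

$$v_{\mathbf t}\in\mathbf V,\qquad v_{\mathbf t}\ge0,\qquad v_{\mathbf t}(t_{j_1},\dots,t_{j_d})\ge1,\qquad F_{\mathbf t}\,v_{\mathbf t}=\{0\}. \tag{5}$$

**Proof.** **Necessity.** Iterating Lemma 4 shows that every $g\in F_{\mathbf t}$ satisfies $gb=0$ $\rho_{\mathbf t}$-a.e. By Lemma 2(1), $\rho_{\mathbf t}$-a.e. value of $b$ lies in $\mathbf V$ and is positive at $(t_{j_1},\dots,t_{j_d})$. Since $\rho_{\mathbf t}\ne0$, some value of $b$ has these properties and is annihilated by a basis of $F_{\mathbf t}$. A positive multiple of it satisfies (5).

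**Sufficiency.** Let $G^i_m$ and $\alpha^i_m$ be the objects of Lemma 2 for the set $D_i$ and the path $\pi_{j_i}$. By Lemma 4, $\rho_{\mathbf s}$-a.e. $\boldsymbol\pi$ follows the relation $\to$. Hence (5) gives, for all $m$,

$$f\Bigl(\bigotimes_iG^i_m\Bigr)v_{\boldsymbol\pi(m)}=0.$$

By Lemma 2(2) and the bound on the marginals, the restriction of $G^i_m-\beta^{D_i}(\pi_{j_i})\alpha^i_m$ to $V^{D_i}$ tends to 0 in $\rho_{\mathbf s}$-measure. All these matrices are bounded, and the $v_{\mathbf t}$ form a finite subset of $\mathbf V$. Replacing the tensor factors one at a time therefore gives

$$(fb)\cdot\Bigl(\bigotimes_i\alpha^i_m\Bigr)v_{\boldsymbol\pi(m)}\longrightarrow0\quad\text{in }\rho_{\mathbf s}\text{-measure}.$$

By (5), the second factor is at least $\prod_i\alpha^i_m(\pi_{j_i}(m))$. By Lemma 2(3), this is at least $\varepsilon^d$ outside a set of measure at most $d|S|^2\varepsilon$. Letting $m\to\infty$, we obtain $\rho_{\mathbf s}(|fb|>\delta)\le d|S|^2\varepsilon$ for all $\delta,\varepsilon>0$. Hence $fb=0$ $\rho_{\mathbf s}$-a.e. ∎

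**Corollary 6 (zero test).** *Given $M$, a shape, a tuple $\mathbf s$ and a rational $f$, it is decidable whether $fb=0$ holds $\rho_{\mathbf s}$-a.e. For a fixed shape, this takes polynomial time.*

**Proof.** Suppose that the live tuples are known. If $\mathbf s$ is not live, the answer is yes. Otherwise, compute the spaces $F_{\mathbf t}$ by closing under the edges of $\to$. Then (5) is a rational linear program.

The live tuples are found by induction on $k$. For $k=0$, all tuples are live. For $k>0$, remove the leaf $k$. A tuple $\mathbf s$ is live exactly when $\beta^{B_k}(\pi_{k^-})_{s_k}$ is not a.e. zero under the measure of the smaller tree. This is a zero test on the smaller tree, with one factor.

For a fixed shape, the number of tuples, the dimensions and the bit lengths are all polynomial. ∎

**Example 7.** A chain secretly picks one of two coins, with biases in $(0,1)$, and tosses it forever. A state records the coin and the current toss, and $B$ shows the toss. Take one node and two factors $(0,B)$. Let $f$ be the indicator of the pairs of states with different coins. Then $fb=0$ says that the infinite observation identifies the coin, which no finite prefix does.

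If the biases differ, then $V^B=\mathbb R^4$, and the unit vector at $(t,t)$ solves (5). If they are equal, the vectors in $\mathbf V$ do not depend on the coin, so (5) is infeasible at $\mathbf t=\mathbf s$.

## 6 Equational Fragment

**Theorem 8.** *Model checking the equational fragment over finite rational Markov chains is decidable. For each fixed formula derived using only LTL formulas for the nonterminal $\gamma$, it takes time polynomial in $|M|$.*

We first refine the chain so that qualitative subformulas can be read off finite prefixes. We then represent an existential formula by a shape and a rational series, and apply the zero test.

### 6.1 Qualitative subformulas

Consider a family of events $E_{\mathbf n}$, indexed by tuples of positions.

- The family is *regular* if there is a Rabin automaton such that, for each $\mathbf n$ and a.e. $\pi$, it accepts the marked path exactly when $\pi\in E_{\mathbf n}$.
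- The family is *local* if a finite automaton does the same on the marked prefix $\pi[m]$, for every $m\ge\max\mathbf n+2$.

A *refinement* of $M$ is a chain with a label-preserving map to $S$ that carries its path measure to $\nu$. Passing to a refinement preserves the DTL semantics, regularity and locality.

**Lemma 9.** *Every regular family is local on a computable refinement of $M$.*

**Proof.** Take a deterministic Rabin automaton for the family. Let $T(\pi)$ be the set of its states from which the unmarked path $\pi$ is accepted. Then $T(\pi)=\mathit{pre}(\pi(0),T(\sigma\pi))$ for a computable function $\mathit{pre}$. Put $h(s,T)=\nu_s(T(\pi)=T)$.

The refinement has the states $(s,T)$ with $h(s,T)>0$, and initial distribution $\iota(s)h(s,T)$. It moves from $(s,T)$ to $(s',T')$ with probability

$$P(s,s')\,\frac{h(s',T')}{h(s,T)}\,[\,T=\mathit{pre}(s,T')\,].$$

These factors telescope, so its path measure is the distribution of $(\pi(i),T(\sigma^i\pi))_{i\ge0}$. The finite automaton runs the Rabin automaton on the first $m-1$ letters, which contain all marks. It then checks that the resulting state belongs to the $T$-component of the last letter. ∎

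For a fixed set $B$, we regard the events $[\![\gamma]\!]_{C,n}$ with $C^\infty=B$ as a family. Its marks are $n$ and the finite values of $C$.

**Lemma 10.** *For every qualitative $\gamma$, these families are regular on a computable refinement of $M$.*

**Proof.** We use induction on $\gamma$.

**Propositions, Boolean and temporal operators.** These are definable in MSO. Quantifying over timestamps involves only countably many null sets.

**Probabilistic operator.** The marks of the updated cut $C'$ are MSO-definable from the old marks. Refine the chain so that the family of the argument is local, and let $m$ exceed the largest mark by 2.

Let $U$ be the set of states $t$ such that $wt(qt)>0$ for some accepted prefix $q$ that is $C'$-compatible with $\pi[m]$. This set is MSO-definable. By Lemma 1, the conditional probability is positive exactly when $\sigma^m\pi$ lies in

$$Y_U=\Bigl\{\pi\Bigm|\textstyle\sum_{t\in U}\beta(\pi)_t>0\Bigr\},$$

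where $\beta$ is taken for the set $C'^\infty$.

It remains to recognize $Y_U$ up to a $\bar\nu$-null set. Put $U_0=U$, and let $U_{i+1}$ be the support of $\mathbf 1_{U_i}^\top P_{\pi(i)}$. By (4), $\pi\in Y_U$ holds exactly when $\sigma^i\pi\in Y_{U_i}$. So the probability of $Y_U$ given $\pi[i+1]$ is $\nu_{\pi(i)}(Y_{U_i})$.

This quantity takes finitely many values, and by Lévy's law it converges to the indicator of $Y_U$. Up to a null set, therefore, $\pi\notin Y_U$ exactly when $\nu_{\pi(i)}(Y_{U_i})=0$ for some $i$. Corollary 6 identifies these pairs $(\pi(i),U_i)$, and an automaton can watch for them. ∎

Call $M$ *prepared* for a formula if, for each of its qualitative subformulas $\gamma$, the families $[\![\gamma]\!]_{C,n}$ and $\bigcap_{n\le i<n'}[\![\gamma]\!]_{C,i}$ are local. By Lemmas 9 and 10, we can compute a prepared refinement. From now on we assume that $M$ is prepared.

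### 6.2 Automata construction

Conjunction, $\mathsf X$, $\gamma\,\mathsf U\,(\cdot)$ and $\mathbb P(\cdot\mid[A],B)>0$ all distribute over disjunction. Hence every existential formula is equivalent to a finite disjunction of *simple* ones, whose derivations do not use the rule $\eta\vee\eta$.

We use marked words $w$ over $S^{k+1}$, with one track for each node of a shape. Given row vectors $f_{w,\mathbf t}$, call $(w,\mathbf t)$ a *witness for $\pi$* if track 0 of $w$ followed by $t_0$ is a prefix of $\pi$, and

$$J_{\mathbf t}\bigl(\sigma^{|w|}\pi;\{f_{w,\mathbf t}\,b\neq0\}\bigr)>0.$$

**Lemma 11.** *Given a simple $\eta$, a cut $C$ and a timestamp $n$, one can compute a shape and rational series $f_{w,\mathbf t}=\xi N_w\Gamma_{\mathbf t}$ with the following properties.*

1. *If $f_{w,\mathbf t}\ne0$, then track 0 of $w$ followed by $t_0$ has positive probability.*
2. *Almost every $\pi$ that has a witness lies in $[\![\eta]\!]_{C,n}$.*
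3. *Almost every $\pi\in[\![\eta]\!]_{C,n}$ has witnesses of all sufficiently large lengths.*

**Proof.** In this proof, a subformula is an occurrence of the nonterminal $\eta$ in the derivation.

**Schedules.** A *schedule* assigns a timestamp to each subformula. The whole formula gets $n$, and the argument of $\mathsf X$ gets the next timestamp. The right argument of an until gets any timestamp not smaller than that of the until. All other subformulas inherit the timestamp of their parent.

A schedule determines the cut of each subformula and of each probability in its terms. The infinite parts of these cuts do not depend on the schedule. We mark all the timestamps and all the finite cut values. The marked words that encode a schedule form a regular language.

Under a schedule, read $\gamma\,\mathsf U\,\eta'$ as the conjunction of $\eta'$ at its assigned time and $\gamma$ on the interval before it. Countable unions commute with conjunction and with positivity of a conditional probability. Hence $[\![\eta]\!]_{C,n}$ is the union of the resulting events over all schedules. Fix one schedule.

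**The tree.** There is a root 0 and one node for each subformula $\mathbb P(\eta'\mid[A],B)>0$, ordered by nesting. Let $C_j$ be the updated cut of node $j$, and put $B_j=C_j^\infty$.

Let $L_j$ be the conjunction of the qualitative conditions and inequations that belong to node $j$ and not to a descendant. The event at node $j$ is

$$E_j=L_j\cap\bigcap_{i^-=j}\{\pi\mid K_{C_i}(\pi,E_i)>0\}.$$

By induction from the leaves, $\pi_0\in E_0$ holds exactly when the kernel

$$\prod_{j\ge1}K_{C_j}(\pi_{j^-},d\pi_j) \tag{6}$$

gives positive mass to the event that $\pi_j\in L_j$ for all $j\ge0$. If $\pi_0$ has distribution $\nu$, then so does every $\pi_j$. We may therefore use a.e. identities at every node.

**Splitting the paths.** Let $m$ exceed all marks by at least 2, and apply Lemma 1 at each edge. For a.e. $\pi_0$, the kernel (6) has the same null sets as the sum of the kernels $J_{\mathbf t}(\sigma^m\pi_0;\cdot)$ with prefixes $q_j\in S^m$ prepended. The sum ranges over the choices in which:

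- $q_0t_0=\pi_0[m+1]$;
- $wt(q_jt_j)>0$ for all $j$;
- $q_j$ is $C_j$-compatible with $q_{j^-}$ for all $j\ge1$.

Let $w$ be the marked word with tracks $q_0,\dots,q_k$. Since $M$ is prepared, the qualitative conditions are regular properties of $w$.

**Inequations.** Consider $\psi\ne0$ at node $j$. Here $\psi$ is a polynomial in conditional probabilities $X_1,\dots,X_e$, of degree $d_i$ in $X_i$. By Lemma 1,

$$X_i=\frac{u_i\,\beta^{D_i}(\sigma^m\pi_j)}{z_i\,\beta^{D_i}(\sigma^m\pi_j)},$$

where $D_i$ is the infinite part of the cut of $X_i$. The entry $z_i(t)$ is the sum of $wt(qt)$ over the $q$ compatible with $q_j$ under that cut. The entry $u_i(t)$ is the same sum, restricted to the $q$ accepted by the automaton for the argument of $X_i$. Both $u_i$ and $z_i$ are rational series in $w$.

Multiply $\psi$ by the a.e. positive number $\prod_i(z_i\beta^{D_i})^{d_i}$. A monomial $\prod_iX_i^{a_i}$ becomes $\prod_i(u_i\beta^{D_i})^{a_i}(z_i\beta^{D_i})^{d_i-a_i}$. Hence $\psi\neq0$ is equivalent to

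$$g_w\,\bigotimes_i\beta^{D_i}(\sigma^m\pi_j)^{\otimes d_i}\ne0$$

for a rational series $g$. Add $d_i$ copies of the factor $(j,D_i)$ to the shape.

**The series.** Let $f_{w,\mathbf t}$ be the tensor product of the vectors $g_w$ over all inequations, multiplied by the indicator of the following regular conditions:

- $w$ encodes a schedule, with all marks at most $|w|-2$;
- the positivity and compatibility conditions above hold;
- the qualitative conditions hold.

A product is nonzero exactly when all its factors are. So, for a.e. $\pi$, we have $\pi\in E_0$ exactly when $\pi$ has a witness of length $m$ with the given schedule. There are countably many schedules and lengths, which proves items 2 and 3. Item 1 holds by construction. ∎

### 6.3 Correctness and the algorithm

**Lemma 12.** *Given an existential $\eta$, a pair $(C,n)$ and a finite path $p$, it is decidable whether $\nu([\![\eta]\!]_{C,n}\cap\mathsf{Cyl}(p))>0$.*

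**Proof.** We may assume that $\eta$ is simple. Let $q_0$ be track 0 of $w$. Since $J_{\mathbf t}$ is a subprobability kernel, the set of paths with witness $(w,\mathbf t)$ has measure at least

$$wt(q_0t_0)\cdot\rho_{\mathbf t}(f_{w,\mathbf t}\,b\ne0), \tag{7}$$

and it has measure zero if (7) is zero.

By Lemma 11, the probability in question is positive exactly when $\rho_{\mathbf t}(\xi N_w\Gamma_{\mathbf t}b\ne0)>0$ for some $\mathbf t$ and some $w$ whose track 0 begins with $p$. For each $\mathbf t$, the vectors $x$ with $x\Gamma_{\mathbf t}b=0$ $\rho_{\mathbf t}$-a.e. form a linear subspace. We therefore compute a basis of the span of these vectors $\xi N_w$. We then apply Corollary 6 to $x\Gamma_{\mathbf t}$ for each basis vector $x$ and each $\mathbf t$. ∎

**Proof of Theorem 8.** Prepare $M$. Lemma 12, with $p$ empty, decides each formula $\mathbb P(\eta)>0$. Each unconditioned $\mathbb P(\gamma)$ is the measure of a finite union of cylinders, so it is a computable rational number. This proves decidability.

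Now fix a formula in which every $\gamma$ is in LTL, and restrict $AP$ to the propositions that it uses. The Rabin automata in Lemma 9 read only labels and marks, so they are fixed. Preparation then takes polynomial time and multiplies $|S|$ by a constant.

The shapes in Lemma 11 are also fixed. Each series is built by a fixed number of sums and tensor products from series of polynomial size. The basis computation and the zero tests therefore take polynomial time. ∎

## 7 Threshold Fragment

**Theorem 13.** *There is an algorithm with the following behavior. Its input is a finite rational Markov chain $M$, a formula $\phi$ of the threshold fragment whose nested comparisons are tie-free in $M$, and a rational $\varepsilon>0$. It returns a rational number within $\varepsilon$ of $\mathbb P(\phi)$. Nothing is assumed about basic comparisons.*

For such $\phi$, we can thus decide $M\models\mathbb P(\phi)>r$ whenever $\mathbb P(\phi)\ne r$.

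### 7.1 Finite certificates for equations

The main step shows that when an equation between limits holds, almost surely some finite prefix certifies it.

**Lemma 14.** *For existential $\eta$, the complement of $E=[\![\eta]\!]_{C,n}$ is, up to a null set, the union of the cylinders $\mathsf{Cyl}(p)$ with $\nu(E\cap\mathsf{Cyl}(p))=0$.*

**Proof.** We find a constant $c>0$ such that $\nu(E\mid\mathsf{Cyl}(p))$ is either 0 or at least $c$, for every nonempty $p$ with $wt(p)>0$. This suffices. By Lévy's law, $\nu(E\mid\mathsf{Cyl}(\pi[m]))$ tends to 0 for a.e. $\pi\notin E$, so it is eventually 0. For a disjunction we take the least of the constants, so let $\eta$ be simple.

Fix $\mathbf t$, and let $W_{\mathbf t}$ be the space of all $f$ with $fb=0$ $\rho_{\mathbf t}$-a.e. The function $f\mapsto\rho_{\mathbf t}(fb\ne0)$ is invariant under nonzero scaling and under adding elements of $W_{\mathbf t}$. By Fatou's lemma it is lower semicontinuous, and it is positive on the compact unit sphere of $W_{\mathbf t}^\perp$. Hence there is $c_0>0$ such that

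$$\rho_{\mathbf t}(fb\ne0)\ge c_0\qquad\text{for all }\mathbf t\text{ and all }f\notin W_{\mathbf t}.$$

Suppose that $\nu(E\cap\mathsf{Cyl}(p))>0$. As in Lemma 12, there are $w_1$, $w_2$ and $\mathbf t$ such that track 0 of $w_1$ is $p$ and $\xi N_{w_1}N_{w_2}\Gamma_{\mathbf t}\notin W_{\mathbf t}$. By Section 2.2, we can choose $w_2$ shorter than the dimension $\Delta$ of the series.

Let $p_{\min}$ be the least positive transition probability. Lemma 11 and (7) give $\nu(E\mid\mathsf{Cyl}(p))\ge p_{\min}^\Delta c_0$. ∎

### 7.2 Computable events

Call a bounded random variable $X$ *computable* if we have a bound on $|X|$ and, for each $\varepsilon>0$, can compute a rational-valued function $g$ of a finite prefix with $\mathbb E|X-g|\le\varepsilon$. Sums, products, minima and maxima preserve computability.

Call an event *enumerable* if it is a.e. equal to $\bigcup_i\{X_i>0\}$ for a uniformly computable sequence of nonnegative random variables. Enumerable events are closed under finite intersections and effective countable unions.

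**Lemma 15.** *The following hold effectively.*

1. *If $X$ is computable, then so is $\mathbb E[X\mid\mathcal F_C]$.*
2. *If $E$ is enumerable, then so is $\{\nu(E\mid\mathcal F_C)>0\}$.*
3. *If $E$ and its complement are enumerable, then the indicator of $E$ is computable.*

**Proof.** Conditional expectation is an $L^1$-contraction, so in item 1 we may replace $X$ by a function $g$ of a finite prefix. The right-hand side in Lemma 3 is a computable rational number, and it tends to 0 by martingale convergence. Increase $m$ until it is small enough, and return $X_m$.

In item 2, the event is a.e. equal to $\bigcup_i\{\mathbb E[X_i\mid\mathcal F_C]>0\}$.

For item 3, the computable variables $Y_N=\min(1,N\sum_{i\le N}X_i)$ increase to $\mathbf 1_E$. Define $Y'_N$ in the same way for the complement. Search for an $N$ for which we can certify $\mathbb E[Y_N+Y_N']>1-\varepsilon$. Such an $N$ exists, and it satisfies $\mathbb E|\mathbf 1_E-Y_N|<\varepsilon$. ∎

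### 7.3 Correctness and the algorithm

**Proof of Theorem 13.** Prepare $M$ for $\phi$. We show by induction that the event of each subformula and its complement are enumerable, uniformly in the pairs $(C,n)$ at which it is evaluated. Lemma 15(3) then proves the theorem.

**Base case (existential formulas).** Qualitative formulas define finite unions of cylinders. By Lemma 15(1), basic terms are computable, so $\{\psi\ne0\}=\{\psi^2>0\}$ is enumerable. The other rules for $\eta$ use finite intersections, countable unions and Lemma 15(2). The complement of $[\![\eta]\!]_{C,n}$ is enumerable by Lemmas 12 and 14.

**Base case (basic comparisons).** The events $\{\psi>0\}$ and $\{\psi<0\}$ are enumerable because $\psi$ is computable. The event $\{\psi=0\}$ is the complement of an existential formula, so it is enumerable too.

**Induction step (Boolean operators and $\mathsf X$).** These follow from the closure properties.

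**Induction step (until).** The event of $\phi'\,\mathsf U\,\eta$ is an effective union of finite intersections of enumerable events. The formula fails at time $n$ exactly when one of the following holds:

- the existential formula $\mathsf F\eta$ fails at $n$;
- for some $j\ge n$, the formula $\phi'$ fails at $j$ and $\eta$ fails at all of $n,\dots,j$.

Both events are enumerable.

**Induction step (nested comparisons).** By the induction hypothesis and Lemma 15, the term $\chi$ is computable. Hence $\{\chi>0\}$ and $\{\chi<0\}$ are enumerable. Since the comparison is tie-free, they are complementary up to a null set. ∎

## 8 Undecidability

Consider a formula $\mathbb P(\phi)>0$ with $\phi$ in negation normal form. Its comparisons have the forms $\psi\ne0$, $\psi=0$, $\psi>0$ and $\psi\ge0$. Theorem 8 allows the first form under $\wedge$, $\vee$, $\mathsf X$ and $\mathbb P(\cdot)>0$, and on the right of $\mathsf U$. It also allows it on the left of $\mathsf R$, because $\eta\,\mathsf R\,\gamma$ is equivalent to $\mathsf G\gamma\vee\gamma\,\mathsf U\,(\gamma\wedge\eta)$.

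Items 1–4 below cover the three other forms and all other positions. Item 5 covers the two restrictions in Theorem 13.

**Theorem 16.** *There are fixed linear basic terms $\psi,\psi'$ and a proposition $\#$ such that model checking each of the following formulas is undecidable. Here $\bowtie$ is any of $=$, $>$ and $\ge$.*

1. *$\mathbb P(\psi\bowtie0)>0$.*
2. *$\mathbb P(\mathsf G(\psi\ne0))>0$, with an inequation on the right of $\mathsf R$.*
3. *$\mathbb P(\mathbb P(\psi\ne0)=1)>0$ and $\mathbb P(\mathbb P(\psi\ne0)-1\ne0)>0$, with an inequation under an almost-sure operator or inside a term.*
4. *$\mathbb P(\neg\#\wedge((\psi'\ne0)\,\mathsf U\,\#))>0$, with an inequation on the left of $\mathsf U$.*
5. *$\mathbb P(\mathsf F(\psi\bowtie0))>\frac12$ and $\mathbb P(\mathbb P(\psi=0)>0)>\frac12$, even under the promise that the outer probability is 0 or 1.*

**Proof.** **Markov chain.** We use the standard simulation of signed weights by probabilities (cf. [20]). Let $\Sigma=\{0,1,2,\diamond\}$. Let $f(w,z)=\xi N_{(w,z)}\Gamma$ be a scalar rational series over $\Sigma\times\{0,1\}$. We may assume that $\xi$ is the first unit vector. Choose a rational $c>0$ small enough that the probabilities below sum to at most 1 at each step.

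The chain emits independent uniform letters from $\Sigma\cup\{\#\}$, encoded in a fixed set $B$ of propositions. The letters $\#$ split this sequence into blocks. A hidden component holds an index and a sign, initially $(1,+)$.

On a letter $x\in\Sigma$, it picks a bit $z$ and moves from index $i$ to $i'$ with probability $c|N_{(x,z)}(i,i')|$. It multiplies its sign by the sign of that entry, and shows $z$ in a proposition $\mathit{mark}$. With the remaining probability it enters a sink until the end of the block.

On $\#$, from index $i$ and with probability $c|\Gamma(i)|$, it sets a proposition $\mathit{pos}$ or $\mathit{neg}$, according to its sign times the sign of $\Gamma(i)$. In every case it then restarts. Define

$$
\begin{aligned}
\psi&=\mathbb P(\neg\#\,\mathsf U\,\mathit{pos}\mid B)-\mathbb P(\neg\#\,\mathsf U\,\mathit{neg}\mid B),\\
\psi'&=\mathbb P(\mathit{mark}\wedge(\neg\#\,\mathsf U\,\mathit{pos})\mid B)-\mathbb P(\mathit{mark}\wedge(\neg\#\,\mathsf U\,\mathit{neg})\mid B).
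\end{aligned}
$$

Throughout a block $w\#$, the term $\psi$ equals $c^{|w|+1}\sum_zf(w,z)$. At position $j$ of $w$, the term $\psi'$ equals $c^{|w|+1}\sum_{z:z(j)=1}f(w,z)$. Every word is the first block with positive probability, and almost surely every word occurs as a block.

**Items 1, 2, 3 and 5.** It is undecidable whether an integer-valued rational series $g$ over a fixed alphabet with at least two letters has a zero [18, Section II.12]. Let $f(w,z)$ vanish unless $z$ is all zeros. On that $z$, let it equal $g(w)$ for the formulas that compare $\psi$ by $=$ or $\ne$, and $1-2g(w)^2$ for those that compare it by $>$ or $\ge$.

Then $\psi\bowtie0$ holds in a block $w\#$ exactly when $g(w)=0$. Each listed formula therefore holds exactly when $g$ has a zero, or exactly when it has none. In item 5, the outer probability is 1 if $g$ has a zero and 0 otherwise.

**Item 4.** We reduce from the halting problem for two-counter machines [17]. Write a configuration with instruction $k$ and counter values $x_1,x_2$ as $\diamond\,0^k1^{x_1}2^{x_2}$. Call a nonempty sequence of configurations *well formed* if:

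- it starts in the initial configuration and ends in a halting one;
- each instruction is the one prescribed by the previous instruction and its zero tests;
- a counter is nonzero after an instruction that increments it.

This is a regular condition. It leaves one thing to check: consecutive values $x,x'$ of a counter must satisfy $x'=x+e$, where $e\in\{-1,0,1\}$ is the prescribed change. Well-formedness gives $x'-e\ge0$ and $x+e\ge0$. Hence $x'=x+e$ is equivalent to

$$x'-e\notin\{0,\dots,x-1\}\quad\text{and}\quad x+e\notin\{0,\dots,x'-1\}. \tag{8}$$

Let $f(w,z)=0$ unless $w$ is well formed and $z$ marks exactly one position. If that position holds the $i$-th letter of a counter, let

$$f(w,z)=\bigl(x_{next}-e_{next}-(i-1)\bigr)\bigl(x_{prev}+e_{prev}-(i-1)\bigr).$$

Here $x_{next}$ and $x_{prev}$ are the values of that counter in the adjacent configurations, and $e_{next}$ and $e_{prev}$ are the prescribed changes in the two steps. A factor is 1 if its configuration does not exist. At all other positions, let $f(w,z)=1$.

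Each factor is an integer combination of counts of MSO-definable positions, so $f$ is a rational series. By (8), a nonempty word $w$ has a nonzero value at every position exactly when it encodes a halting run. Thus the formula in item 4 holds exactly when the machine halts. ∎

In these chains, future $B$-letters are independent of the past. The cascade property of [6] therefore does not restore decidability.

## 9 Conclusion

We have shown how to verify numerical properties of probabilities conditioned on infinite traces in every finite rational Markov chain. Equations between probabilities of qualitative formulas can be decided exactly when they occur in the universal positions of the equational fragment. Basic thresholds outside the right argument of until define events of computable probability, with ties included. Both results rest on the zero test, which reduces an identity between limits to linear programming. Theorem 16 marks the syntactic boundary of these results.

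Their complexity is only partly understood. Our procedure for the whole equational fragment is non-elementary in the nesting of qualitative operators. We give no running-time bound for the threshold algorithm. An explicit lower bound on the constant $c_0$ in Lemma 14 would be a first step toward one.

## References

1. P. A. Abdulla, N. Ben Henda, R. Mayr. Decisive Markov chains. *Log. Methods Comput. Sci.* 3(4), 2007.
2. N. L. Ackerman, C. E. Freer, D. M. Roy. On the computability of conditional probability. *J. ACM* 66(3), 2019.
3. C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
4. J. Berstel, C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.
5. N. Bertrand, P. Ghorpade, S. Rajasekaran, S. Rubin, M. Y. Vardi. The stochastic target discounted-sum problem. arXiv:2609.03670, 2026.
6. M. Carelli, B. Finkbeiner. Disintegration temporal logic for probabilistic hyperproperties. arXiv:2607.15223, 2026.
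7. T. Chen, S. Kiefer. On the total variation distance of labelled Markov chains. *CSL-LICS*, 2014. arXiv:1405.2852.
8. M. R. Clarkson, F. B. Schneider. Hyperproperties. *J. Comput. Secur.* 18(6), 2010.
9. C. Courcoubetis, M. Yannakakis. The complexity of probabilistic verification. *J. ACM* 42(4), 1995.
10. O. Darwin, S. Kiefer. On the sequential probability ratio test in hidden Markov models. *CONCUR*, 2022. arXiv:2207.14088.
11. H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.* 108, 1963.
12. H. Furstenberg. *Recurrence in Ergodic Theory and Combinatorial Number Theory*. Princeton University Press, 1981.
13. J. W. Gray III. Toward a mathematical foundation for information flow security. *J. Comput. Secur.* 1(3–4), 1992.
14. O. Kallenberg. *Foundations of Modern Probability*, 3rd edition. Springer, 2021.
15. S. Kiefer. On computing the total variation distance of hidden Markov models. *ICALP*, 2018.
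16. R. van der Meyden, M. K. Patra. Undecidable cases of model checking probabilistic temporal-epistemic logic. arXiv:1511.03003, 2015.
17. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
18. A. Salomaa, M. Soittola. *Automata-Theoretic Aspects of Formal Power Series*. Springer, 1978.
19. W. Thomas. Languages, automata, and logic. In *Handbook of Formal Languages*, vol. 3. Springer, 1997.
20. P. Turakainen. Generalized automata and stochastic languages. *Proc. Amer. Math. Soc.* 21, 1969.
21. W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM J. Comput.* 21(2), 1992.
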